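\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\Equi}{{\mathcal S}{\mathcal E}}
\newcommand{\Model}{{\mathcal M}}
\newcommand{\VEP}{{\rm VEP}}
\newcommand{\MPVEC}{{\rm MPVEC}}
\newcommand{\Upsubd}{\widehat{\partial}^+}
\newcommand{\Fsubd}{\widehat{\partial}}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Wang}[2]{{\rm T}_{\rm r}(#1;#2)}

\title[A short proof of the approximation of strong vector equilibria]
{A short proof of the first-order approximation theorems for strong
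vector equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Strong vector equilibrium, contingent cone, Bouligand
derivative, error bound, optimality condition}

\subjclass[2020]{49J53, 49J52, 90C33}


\begin{document}

\begin{abstract}
Uderzo enclosed the contingent cone to the solution set of a strong vector
equilibrium problem between two cones built from Bouligand derivatives of
the bifunction. Here both inclusions are derived from one elementary lemma,
whose proof is a single passage to the limit. Nothing beyond the
definitions is used. The argument also yields a larger inner cone, and it
frees the outer inclusion from the assumptions of strict differentiability,
uniformity and equicontinuity. The exact formula for the contingent cone
and the necessary and the sufficient optimality condition for programs with
vector equilibrium constraints then follow under fewer hypotheses.
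\end{abstract}

\maketitle


\section{Introduction}

Let $K\subseteq\R^n$ be nonempty and closed, let $C\subset\R^m$ be a
nontrivial closed, convex and pointed cone, and let
$f:\R^n\times\R^n\longrightarrow\R^m$. The strong vector equilibrium
problem with these data reads
\begin{equation}
  \text{find $x\in K$ with $f(x,z)\in C$ for every $z\in K$.}  \tag{VEP}
\end{equation}
Its solutions, the strong vector equilibria, form a set denoted by $\Equi$.
The case $m=1$, $C=[0,+\infty)$ is the Ky Fan inequality.

Being defined by one constraint for each point of $K$, the set $\Equi$ can
seldom be computed. For first-order optimality conditions, however, it is
enough to estimate its contingent cone $\Tang{\bar x}{\Equi}$ at a known
solution $\bar x$. The main result of Uderzo \cite{Uder23} is the two-sided
estimate
\begin{equation}   \label{eq:main}
  \bigcap_{z\in K}D_z^{-1}(C)\cap\Wang{\bar x}{K}
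  \ \subseteq\ \Tang{\bar x}{\Equi}\ \subseteq\
  \bigcap_{z\in K}D_z^{-1}\bigl(\Tang{f(\bar x,z)}{C}\bigr)
  \cap\Tang{\bar x}{K},
\end{equation}
where $D_z$ is the Bouligand derivative of $f(\cdot,z)$ at $\bar x$ and
$\Wang{\bar x}{K}$ is the radial cone. The inner inclusion
\cite[Theorem 3.1]{Uder23} assumes uniform $B$-differentiability and a
local error bound. Its proof goes through the description of the contingent
cone by a lower limit of distances and through rules for the excess of a
set over a convex cone. The outer inclusion \cite[Theorem 3.3]{Uder23}
assumes uniform strict $B$-differentiability and equicontinuity of the
derivatives. It has a separate proof, which carries several error terms
uniformly in $z$ and ends with the formula for the contingent cone to a
convex set. We know of no later proof of these two theorems.

The purpose of this paper is to show that both inclusions are instances of
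one fact: \emph{if a mapping sends a set $A$ into a set $Q$ up to an error
$o(\|x-\bar x\|)$, then its derivative sends tangent vectors to $A$ into
tangent vectors to $Q$.} For the outer inclusion, $f(\cdot,z)$ sends
$\Equi$ into $C$ with no error at all. For the inner one, the identity
sends the solutions of a first-order model of $(\VEP)$ into $\Equi$, with
an error controlled by the remainder of the model. None of the auxiliary
tools just listed is needed, and both theorems come out in a stronger form.

The ingredients of this approach are not new. That a derivative maps
tangent vectors to a set into tangent vectors to its image is classical
(see \cite[3.1.21]{Fede69} and \cite[Chapter 4]{AubFra90}). The resulting
outer estimate for one constraint appears in
\cite[Proposition 2.7]{DurStr13} and, for Lipschitz directionally
differentiable mappings, in \cite[Lemma 2.6]{LiSuPa17}. Using an error
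bound to turn approximate solutions into exact ones is the standard
Lyusternik-type route to inner estimates. Durea and Strugariu
\cite[Theorem 3.1]{DurStr13} follow it for continuously differentiable
constraints, and we choose almost nearest points as they do. The same
mechanism underlies Uderzo's inner approximation and its forerunner for
set-valued inclusions \cite{Uder18}; in particular, estimate
\eqref{eq:key} below occurs along rays in \cite{Uder23}. Recent work
relating error bounds to tangent cones can be found in \cite{Han26}. The
contribution here is the reduction of both halves of \eqref{eq:main} to one
lemma, together with the removal of hypotheses that this allows.

Section \ref{Sect:2} collects the definitions. Section \ref{Sect:3} proves
\eqref{eq:main}; the whole proof consists of Lemma \ref{lem:transfer} and
the proofs of Theorems \ref{thm:inner} and \ref{thm:outer}. That section
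ends with an exact formula for the contingent cone. Section \ref{Sect:4}
deduces optimality conditions.

As for notation, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\nullv$ are
the Euclidean inner product, norm and origin. For a set $A$, we write
$\inte A$ for its interior, $\dist{x}{A}=\inf_{a\in A}\|x-a\|$, and
$A^\ominus=\{p:\ \langle p,a\rangle\le 0\ \ \forall a\in A\}$. A mapping
$D$ is positively homogeneous (p.h.) if $D(tu)=tD(u)$ for all $u$ and all
$t\ge 0$. The statement $r(x)=o(\|x-\bar x\|)$ on $A$ means that, for each
$\epsilon>0$, one has $\|r(x)\|\le\epsilon\|x-\bar x\|$ for all $x\in A$
close enough to $\bar x$. The set is not mentioned when $A=\R^n$.


\section{Preliminaries}    \label{Sect:2}

The notions below are those of \cite{Uder23}.

\subsection{Approximation of sets}

Let $\bar x\in A\subseteq\R^d$. The contingent cone and the radial cone to
$A$ at $\bar x$ are, respectively,
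\begin{align*}
  \Tang{\bar x}{A}&=\{v:\ \exists\, t_k\downarrow 0,\ \exists\, v_k\to v
  \text{ with } \bar x+t_kv_k\in A \text{ for all } k\},\\
  \Wang{\bar x}{A}&=\{v:\ \exists\, t_k\downarrow 0
  \text{ with } \bar x+t_kv\in A \text{ for all } k\}.
\end{align*}
Taking $v_k=v$ shows that $\Wang{\bar x}{A}\subseteq\Tang{\bar x}{A}$.

\subsection{Approximation of scalar functions}

The regular subdifferential $\Fsubd\vartheta(\bar x)$ of
$\vartheta:\R^n\longrightarrow\R$ consists of those $p\in\R^n$ for which
$$
  \vartheta(x)\ge\vartheta(\bar x)+\langle p,x-\bar x\rangle
  +o(\|x-\bar x\|).
$$
Reversing the inequality defines the upper subdifferential
$\Upsubd\vartheta(\bar x)$. These two sets occur only in Section
\ref{Sect:4}.

\subsection{Approximation of mappings and bifunctions}

We call $g:\R^n\longrightarrow\R^d$ $B$-differentiable at $\bar x$, with
derivative $D$, when $D:\R^n\longrightarrow\R^d$ is continuous and p.h. and
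$$
  g(x)=g(\bar x)+D(x-\bar x)+o(\|x-\bar x\|).
$$
The derivative of $f(\cdot,z)$ at $\bar x$ is written $D_z$; it is the
mapping ${\rm D}_Bf(\bar x,z)$ of \cite{Uder23}. The bifunction $f$ is
$B$-differentiable at $\bar x$ uniformly on $K$ when $D_z$ exists for each
$z\in K$ and
\begin{equation}   \label{eq:rho}
  \rho(x):=\sup_{z\in K}\|f(x,z)-f(\bar x,z)-D_z(x-\bar x)\|
  =o(\|x-\bar x\|).
\end{equation}
The strict version of this property, needed here only for comparison, asks
that
\begin{equation}   \label{eq:strict}
  \sup_{z\in K}\frac{\|f(x,z)-f(x',z)-D_z(x-x')\|}{\|x-x'\|}
  \longrightarrow 0\quad\text{as } x,x'\to\bar x,\ x\ne x'.
\end{equation}
It implies \eqref{eq:rho}, as one sees by taking $x'=\bar x$.

\subsection{Distance from strong vector equilibria}

The residual of $(\VEP)$ at $x$ is
$$
  \nu(x)=\sup_{z\in K}\dist{f(x,z)}{C}\in[0,+\infty].
$$
A local error bound holds at $\bar x\in\Equi$ if, for some $\kappa>0$,
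\begin{equation}   \label{eq:erbo}
  \dist{x}{\Equi}\le\kappa\nu(x)\quad
  \text{for all $x\in K$ close enough to $\bar x$.}
\end{equation}
As in \cite{Uder23}, this is a hypothesis of the inner approximation.
Conditions on the data that guarantee it are given in \cite{Uder22}.


\section{Tangential approximation of $\Equi$}    \label{Sect:3}

\begin{lemma}   \label{lem:transfer}
Let $g:\R^n\longrightarrow\R^d$ be $B$-differentiable at $\bar x$ with
derivative $D$, and let $\bar x\in A\subseteq\R^n$ and
$g(\bar x)\in Q\subseteq\R^d$. If $\dist{g(x)}{Q}=o(\|x-\bar x\|)$ on $A$,
then
$$
  D\bigl(\Tang{\bar x}{A}\bigr)\subseteq\Tang{g(\bar x)}{Q}.
$$
\end{lemma}

\begin{proof}
Let $x_k=\bar x+t_kv_k\in A$, with $t_k\downarrow 0$ and $v_k\to v$. Choose
$q_k\in Q$ with $\|q_k-g(x_k)\|\le\dist{g(x_k)}{Q}+t_k^2$. Since
$\|x_k-\bar x\|=O(t_k)$, we have $q_k=g(x_k)+o(t_k)$, and so
$$
  \frac{q_k-g(\bar x)}{t_k}=\frac{D(t_kv_k)+o(t_k)}{t_k}
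  =D(v_k)+o(1)\longrightarrow D(v).
$$
By definition, this says that $D(v)\in\Tang{g(\bar x)}{Q}$.
\end{proof}

Replacing $f(\cdot,z)$ by its first-order expansion at $\bar x\in\Equi$
gives a model of $(\VEP)$, whose solution set
$$
  \Model=\{x\in K:\ f(\bar x,z)+D_z(x-\bar x)\in C
  \ \text{ for every } z\in K\}
$$
contains $\bar x$. The next statement is \cite[Theorem 3.1]{Uder23}, under
the same hypotheses, with the contingent cone to $\Model$ inserted as a
middle term.

\begin{theorem}[Inner approximation]   \label{thm:inner}
Let $\bar x\in\Equi$ and assume that
\begin{itemize}
\item[(i)] $f$ is $B$-differentiable at $\bar x$ uniformly on $K$;
\item[(ii)] the error bound \eqref{eq:erbo} holds.
\end{itemize}
Then
\begin{equation}   \label{eq:inner}
  \bigcap_{z\in K}D_z^{-1}(C)\cap\Wang{\bar x}{K}
  \ \subseteq\ \Tang{\bar x}{\Model}\ \subseteq\ \Tang{\bar x}{\Equi}.
\end{equation}
\end{theorem}

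\begin{proof}
If $v$ lies in the left-hand side, then
$f(\bar x,z)+D_z(tv)\in C+C\subseteq C$ for all $t>0$ and $z\in K$. Thus
$\bar x+tv$ belongs to $\Model$ whenever it belongs to $K$, which gives the
first inclusion.

If $x\in\Model$ and $z\in K$, then $f(\bar x,z)+D_z(x-\bar x)$ is a point
of $C$ within distance $\rho(x)$ of $f(x,z)$. Hence, for $x\in\Model$ near
$\bar x$,
\begin{equation}   \label{eq:key}
  \dist{x}{\Equi}\le\kappa\nu(x)\le\kappa\rho(x)=o(\|x-\bar x\|).
\end{equation}
The second inclusion is now Lemma \ref{lem:transfer} with $g$ the identity,
$A=\Model$ and $Q=\Equi$.
\end{proof}

The middle term of \eqref{eq:inner} can be exact when the left-hand one is
not. This is the case in the example that Uderzo gives of a strict inner
inclusion.

\begin{example}[The middle term may be larger]
Following \cite[Example 3.2]{Uder23}, let $K=C=\R^2_+$, $\bar x=\nullv$,
$m_z^\pm=1\pm(1+\|z\|^2)^{-1}$ and
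$$
  f(x,z)=\tfrac12\bigl((1-m_z^-x_1+x_2)^2,\ (1+m_z^+x_1-x_2)^2\bigr).
$$
Then $\Equi=K$, so \eqref{eq:erbo} holds. Moreover,
$D_z(v)=(v_2-m_z^-v_1,\ m_z^+v_1-v_2)$ and $\rho(x)=O(\|x\|^2)$. Letting
$\|z\|\to\infty$ shows that the left-hand side of \eqref{eq:inner} is the
ray $\{v:\ v_1=v_2\ge 0\}$. But $f(\nullv,z)=(\frac12,\frac12)$ and
$0\le m_z^\pm\le 2$, so $\Model$ coincides with $K$ near $\nullv$.
Therefore $\Tang{\nullv}{\Model}=\R^2_+=\Tang{\nullv}{\Equi}$.
\end{example}

The second application of the lemma is made for one $z$ at a time, so no
assumption has to link different values of $z$.

\begin{theorem}[Outer approximation]   \label{thm:outer}
Let $\bar x\in\Equi$ and assume that $f(\cdot,z)$ is $B$-differentiable at
$\bar x$ for each $z\in K$. Then
\begin{equation}   \label{eq:outer}
  \Tang{\bar x}{\Equi}\subseteq
  \bigcap_{z\in K}D_z^{-1}\bigl(\Tang{f(\bar x,z)}{C}\bigr)
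  \cap\Tang{\bar x}{K}.
\end{equation}
\end{theorem}

\begin{proof}
From $\Equi\subseteq K$ we get
$\Tang{\bar x}{\Equi}\subseteq\Tang{\bar x}{K}$. For each $z\in K$, the
mapping $g=f(\cdot,z)$ sends $A=\Equi$ into $Q=C$, so Lemma
\ref{lem:transfer} gives
$D_z(\Tang{\bar x}{\Equi})\subseteq\Tang{f(\bar x,z)}{C}$.
\end{proof}

This completes the proof of \eqref{eq:main}.

\begin{remark}
Theorem \ref{thm:outer} contains \cite[Theorem 3.3]{Uder23}, which reaches
\eqref{eq:outer} under \eqref{eq:strict} and the equicontinuity of
$\{D_z:\ z\in K\}$. Dropping \eqref{eq:strict} matters, because that
condition forces every $D_z$ to be linear. Indeed, for $x=\bar x+t(u+w)$
and $x'=\bar x+tw$ with $t\downarrow 0$, the difference $f(x,z)-f(x',z)$
equals $tD_z(u)+o(t)$ by \eqref{eq:strict} and $tD_z(u+w)-tD_z(w)+o(t)$ by
\eqref{eq:rho}. So $D_z$ is additive as well as p.h.

For instance, take $K=\R^2$, $C=[0,+\infty)$, $\bar x=\nullv$ and
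$f(x,z)=\|z\|(x_2-|x_1|)$. The derivatives $D_z=f(\cdot,z)$ are nonlinear
for $z\ne\nullv$ and are not equicontinuous. Theorem \ref{thm:outer} still
applies, and both sides of \eqref{eq:outer} equal $\{v:\ v_2\ge|v_1|\}$.
\end{remark}

In \cite[Corollary 3.6]{Uder23} the exact formula below is obtained by
assuming \eqref{eq:strict} and both of the conditions in (iii). Either of
the two is enough, without \eqref{eq:strict}.

\begin{corollary}   \label{cor:exact}
Let $\bar x\in\Equi$ and assume that
\begin{itemize}
\item[(i)] the hypotheses of Theorem \ref{thm:inner} hold;
\item[(ii)] $f(\bar x,z)=\nullv$ for every $z\in K$;
\item[(iii)] $K$ is polyhedral, or $\{D_z:\ z\in K\}$ is equicontinuous at
every point.
\end{itemize}
Then
\begin{equation}   \label{eq:exact}
  \Tang{\bar x}{\Equi}=\bigcap_{z\in K}D_z^{-1}(C)\cap\Tang{\bar x}{K}.
\end{equation}
\end{corollary}

\begin{proof}
As $C$ is a closed cone, $\Tang{\nullv}{C}=C$, and Theorem \ref{thm:outer}
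gives the inclusion $\subseteq$. Conversely, let $v$ lie in the right-hand
side, and take $x_k=\bar x+t_kv_k\in K$ with $t_k\downarrow 0$ and
$v_k\to v$.

Suppose $K$ is defined by finitely many inequalities
$\langle a_i,x\rangle\le b_i$. For those active at $\bar x$ we have
$\langle a_i,v_k\rangle\le 0$, hence $\langle a_i,v\rangle\le 0$. So
$\bar x+tv\in K$ for small $t>0$, and Theorem \ref{thm:inner} gives
$v\in\Tang{\bar x}{\Equi}$.

Suppose instead that the derivatives are equicontinuous. Since
$t_kD_z(v)\in C$,
$$
  \nu(x_k)\le\rho(x_k)+t_k\sup_{z\in K}\|D_z(v_k)-D_z(v)\|=o(t_k).
$$
By \eqref{eq:erbo} there are $s_k\in\Equi$ with $s_k=x_k+o(t_k)$. Then
$(s_k-\bar x)/t_k\to v$, so again $v\in\Tang{\bar x}{\Equi}$.
\end{proof}

\begin{example}[Hypothesis (iii) cannot be omitted]
Let $K=\{x\in\R^2:\ x_2\ge x_1^2\}$, $C=[0,+\infty)$, $\bar x=\nullv$ and
$$
  f(x,z)=-\min\{|z_2x_2|,\|x\|\}.
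$$
Each $f(\cdot,z)$ is continuous and p.h., so $f(\nullv,z)=0$,
$D_z=f(\cdot,z)$ and $\rho\equiv 0$. Every $x\in K\setminus\{\nullv\}$ has
$x_2>0$, and $z_2$ is unbounded on $K$, so $\nu(x)=\|x\|$ on $K$. Thus
$\Equi=\{\nullv\}$ and \eqref{eq:erbo} holds with $\kappa=1$. Yet the
right-hand side of \eqref{eq:exact} contains $(1,0)$. This also shows that
$\Wang{\bar x}{K}$ cannot be replaced by $\Tang{\bar x}{K}$ in Theorem
\ref{thm:inner}.
\end{example}


\section{Applications to constrained optimization}    \label{Sect:4}

For an arbitrary function $\vartheta:\R^n\longrightarrow\R$, consider the
program
\begin{equation}
  \text{minimize $\vartheta(x)$ over $x\in\Equi$.}   \tag{MPVEC}
\end{equation}
The two results below contain \cite[Theorems 4.3 and 4.7]{Uder23}, where
$\vartheta$ is taken to be continuous and locally Lipschitz, respectively.
The passage from tangent cones to optimality conditions is standard
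(compare \cite[Section 5.1]{Mord06b} and \cite[Chapter V]{DemRub95}). Made
directly from the definition of the subdifferentials, it needs neither of
those assumptions.

\begin{theorem}[Necessary optimality condition]
Let $\bar x$ be a local solution to $(\MPVEC)$ at which the hypotheses of
Theorem \ref{thm:inner} hold. Then
$$
  -\Upsubd\vartheta(\bar x)\ \subseteq\ \Tang{\bar x}{\Model}^\ominus
  \ \subseteq\
  \Bigl(\bigcap_{z\in K}D_z^{-1}(C)\cap\Wang{\bar x}{K}\Bigr)^\ominus.
$$
\end{theorem}

\begin{proof}
Let $p\in\Upsubd\vartheta(\bar x)$ and let $x_k=\bar x+t_kv_k\in\Equi$,
with $t_k\downarrow 0$ and $v_k\to v$. For large $k$,
$$
  0\le\vartheta(x_k)-\vartheta(\bar x)\le t_k\langle p,v_k\rangle+o(t_k),
$$
whence $\langle p,v\rangle\ge 0$. So $-p\in\Tang{\bar x}{\Equi}^\ominus$,
and it remains to take polars in \eqref{eq:inner}.
\end{proof}

\begin{theorem}[Sufficient optimality condition]
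Under the hypotheses of Theorem \ref{thm:outer}, let $W$ be the right-hand
side of \eqref{eq:outer}. If
$$
  \nullv\in\Fsubd\vartheta(\bar x)+\inte(W^\ominus),
$$
then $\vartheta(x)>\vartheta(\bar x)$ for all
$x\in\Equi\setminus\{\bar x\}$ close enough to $\bar x$.
\end{theorem}

\begin{proof}
Take $p\in\Fsubd\vartheta(\bar x)$ with $-p\in\inte(W^\ominus)$. If the
conclusion fails, there are points $x_k=\bar x+t_kv_k\in\Equi$ with
$t_k\downarrow 0$, $\|v_k\|=1$ and $\vartheta(x_k)\le\vartheta(\bar x)$.
Along a subsequence, $v_k$ tends to a unit vector $v$, which lies in $W$ by
Theorem \ref{thm:outer}. From
$$
  0\ge\vartheta(x_k)-\vartheta(\bar x)\ge t_k\langle p,v_k\rangle+o(t_k)
$$
we get $\langle p,v\rangle\le 0$. On the other hand,
$-p+\epsilon v\in W^\ominus$ for some $\epsilon>0$, and pairing with $v$
gives $\langle p,v\rangle\ge\epsilon$, a contradiction.
\end{proof}


\end{document}
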